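\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Peq}{\Pi^{\mathrm{eq}}_\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{Which Welfare Objectives Fit in a Single Bit?\\
Sharp Message Lengths for Decentralized Equilibrium Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized optimal equilibrium learning (DOEL) selects an equilibrium of a stochastic game with one randomized content/discontent bit per agent and phase, provided that welfare is a sum of transformed utilities. We ask what other objectives cost when its exploration and counters are kept and the signaling rule is arbitrary. Let $\Delta$ be the welfare gap between the best two equilibria. For three or more agents and smooth welfare with positive marginals, there are exactly two cases: additively separable objectives need one bit, and all others need $\frac12\log_2(1/\Delta)+O(1)$ bits. Among generalized Gini objectives, the utilitarian and max--min objectives need one bit, and all others need $\log_2(1/\Delta)+O(1)$ bits. The obstacle is independent randomization. With correlated aspiration levels, one bit reproduces the exact low-temperature Gibbs law of every sufficiently smooth objective with positive marginals. For two agents, we prove the smooth dichotomy with a leading constant between $1/3$ and $1/2$.
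\end{abstract}

\section{Introduction}

Agents that learn from their own rewards can settle on many different equilibria, and a designer usually prefers some of them to others. This preference depends on the whole vector of utilities, of which each agent sees one entry. Selecting a good equilibrium therefore requires some way of combining private information.

The DOEL dynamics of Kiremitci, Donmez, and Sayin \cite{KDS26} do this with very little communication. Agents try random strategies, and an agent that is approximately best responding declares itself content with a probability exponential in its transformed utility. Independent probabilities multiply, so the exponents add. Unanimously endorsed profiles thus follow a Gibbs law for the welfare $\sum_i w^ig^i(U^i)$, and each agent finds its part of the optimum by counting endorsements. A small welfare gap makes the wait longer, but the message remains one bit.

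This calculation uses the additive form of the objective. Common measures of fairness do not have that form: examples are the mean utility less a variance penalty, Gini welfare, and proportional fairness between groups. It is not evident that they are out of reach. The endorsement probability only has to rank equilibria correctly, so a signaling rule may distort the objective, be discontinuous, and be tuned to the gap.

This paper asks which objectives fit in one bit, and how many bits the others need. For at least three agents and welfare gap $\Delta$, we obtain the following answers.
\begin{itemize}
\item A smooth objective with positive marginals needs one bit if it is a monotone transform of a sum, and $\frac12\log_2(1/\Delta)+O(1)$ bits otherwise. So the class treated in \cite{KDS26} is exactly the smooth class attainable with messages of bounded length. The lower bound also holds for concave objectives that are not smooth.
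\item A generalized Gini objective needs $\log_2(1/\Delta)+O(1)$ bits, the cost of sending the utility itself, unless it is utilitarian or max--min. Those two need one bit.
\item A shared random seed brings all these objectives back to one bit. In the worst case, however, the seed must carry nearly all the bits that the messages no longer do.
\end{itemize}
Our schemes make logarithmically many mistakes in the time horizon. Our lower bounds hold however long the agents explore.

\subsection{Related Works}

Content and discontent moods were used for utility-sum maximization by Marden, Young, and Pao \cite{MYP14}, and for efficient equilibrium selection by Pradelski and Young \cite{PY12}. Menon and Baras \cite{MB13} let agents communicate these moods as bits. The closest works to ours are \cite{KDS26}, its normal-form precursor \cite{KDS25}, and its extension to dynamic networks \cite{KS26}. All three use separable objectives, and none gives a lower bound on message length. Yang and Wu \cite{YW25} select equilibria that maximize the smallest transformed utility, through different dynamics. Csaszar and Eklund \cite{CE26} compute the objective implied by unanimity among given noisy voters, whereas we start from the objective. We know of no earlier characterization of the objectives that content signaling can select.

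The connection between separability and communication goes back at least to Abelson \cite{Ab80}, who studied exact computation with smooth real-valued messages. Nisan and Segal \cite{NS06} bound the communication needed for efficient allocation by fooling sets. Welfare loss that is inverse quadratic in the number of messages appears in auctions \cite{BNS07}, and Essaidi \cite{Es26} studies threshold messages for complementary allocation. These works compute a value or an allocation. Here, rare endorsements must favor the better of two separately sampled utility vectors, and one bit already achieves this for a sum at any precision.

We borrow several tools. Debreu's theorem \cite{De60} converts non-separability into a preference reversal. The view of a randomized protocol as a nonnegative factorization is from \cite{FFGT15}. Our packing bound uses the cut-and-paste argument of \cite{BJKS04}, which was applied to nonnegative rank in \cite{BP13}. Our upper bound uses max-plus expansions in quadratics \cite{FM00}, whose error rates are studied in \cite{GMQ11}. Those rates concern a fixed function, while our lower bounds must survive every monotone distortion of the objective. Reading a utility as the probability of meeting random targets is standard in decision analysis \cite{BK04}. The two-agent proof uses the curvature of a planar web \cite{BB38}. Finally, the two exceptional Gini objectives echo the joint characterization of utilitarian and leximin rules in \cite{DG78}.

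Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:schemes} describes the signaling schemes. Section~\ref{sec:results} states the results, which are proved in Section~\ref{sec:proofs}. Sections~\ref{sec:examples} and~\ref{sec:conclusion} give examples and conclude. The appendices contain the remaining technical proofs.

\section{Problem Formulation}\label{sec:problem}

Fix a finite discounted stochastic game with agents $N=\{1,\dots,n\}$, $n\ge2$, and a given initial state. Let $\Pi^i$ be the set of pure Markov stationary strategies of agent $i$, and let $\Pi=\prod_i\Pi^i$. Rewards are scaled so that the vector $U(\pi)=(U^i(\pi))_{i\in N}$ of expected discounted returns lies in $[0,1]^n$.

\begin{definition}[Equilibrium]
Given tolerances $\epsilon^i\ge0$, agent $i$ \emph{passes its test} at $\pi$ if
\[
U^i(\pi)\ge \max_{\tilde\pi^i\in\Pi^i}U^i(\tilde\pi^i,\pi^{-i})-\epsilon^i .
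\]
The equilibrium set $\Peq$ consists of the profiles at which every agent passes.
\end{definition}

\begin{definition}[Social Welfare]
An \emph{objective} is a continuous function $W:[0,1]^n\to\mathbb R$, and the welfare of $\pi$ is $W(U(\pi))$. The objective is \emph{separable} if
\begin{equation}\label{eq:sep}
W(u)=\varphi\Big(\sum_{i\in N}g^i(u^i)\Big)
\end{equation}
for continuous, strictly increasing functions $\varphi,g^1,\dots,g^n$.
\end{definition}

The outer function $\varphi$ does not affect which equilibrium is best, and weights can be absorbed into the $g^i$. Thus \eqref{eq:sep} is the form used in \cite{KDS26}.

\begin{example}
Let $u_{(1)}\le\dots\le u_{(n)}$ be the sorted utilities. A \emph{generalized Gini} objective \cite{We81} is
\begin{equation}\label{eq:gini}
W(u)=\sum_{k=1}^n w_ku_{(k)},\qquad w_1\ge\dots\ge w_n\ge0,\quad \sum_kw_k=1 .
\end{equation}
It is utilitarian if all weights are equal, and max--min if $w_1=1$. When $n=km$ agents form $k$ groups of size $m$, \emph{proportional fairness between groups} is
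\begin{equation}\label{eq:group}
W(u)=\sum_{a=1}^k\log\Big(1+\sum_{j=1}^m u^{a,j}\Big).
\end{equation}
\end{example}

\begin{definition}[Welfare Gap]
A game with its tolerances is \emph{$(\Delta,M)$-regular} if $|\Peq|\le M$ and some $\pi_*\in\Peq$ satisfies $W(U(\pi_*))\ge W(U(\pi))+\Delta$ for all other $\pi\in\Peq$.
\end{definition}

Throughout, $\Delta\in(0,1/2]$ and $M\ge3$. The designer knows $W$, $\Delta$, and $M$, but not the game. The temperature in \cite{KDS26} is likewise set from the gap and the number of equilibria. The goal is for the agents to learn $\pi_*$ with the shortest possible messages.

\section{Equilibrium Learning with General Signals}\label{sec:schemes}

We keep the uniform exploration and the local counters of explore-and-commit DOEL, and let the designer choose the feedback.

\subsection{Signaling Schemes}

A \emph{scheme} has three components.
\begin{itemize}
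\item A \emph{public signal} $\omega\in\Omega$ is drawn afresh in each phase from a fixed law. The case $|\Omega|=1$ means that there is no public signal.
\item Agent $i$ has a finite set $Z^i$ of content symbols, with $q^i:=|Z^i|$, and a discontent symbol $\bot$. If it fails its test, it sends $\bot$. Otherwise it sends $z^i\in Z^i$ with probability $\sigma^i(z^i\mid u^i,\omega)$, where $u^i$ is its utility, and sends $\bot$ with the remaining probability. The $\sigma^i$ are arbitrary Borel functions, and agents randomize independently given $\omega$.
\item An \emph{endorsement weight} $e(\omega,z)\in[0,1]$ is computed from the messages. It is zero if any message is $\bot$.
\end{itemize}
Algorithm~\ref{alg} gives the resulting dynamics. The rule of \cite{KDS26} is the case $|\Omega|=q^i=1$, with $e=1$ under unanimity and
\begin{equation}\label{eq:doel}
\sigma^i(\text{content}\mid u^i)=\exp\big(\beta(g^i(u^i)-C^i)\big),\qquad \beta>0,\quad C^i\ge\max g^i .
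\end{equation}

\begin{algorithm}[t]
\caption{Explore-and-commit dynamics of agent $i$ under a general scheme}\label{alg}
\begin{algorithmic}
\State set $c^i(\pi^i)=0$ for every $\pi^i\in\Pi^i$
\For{phases $k=1,\dots,\kappa$}
\State draw $\pi^i_k$ uniformly from $\Pi^i$
\State spend $K$ stages estimating $U^i(\pi_k)$ and running the test
\State observe $\omega_k$ and broadcast $z_k^i$ according to the scheme
\State add $e(\omega_k,z_k)$ to $c^i(\pi_k^i)$
\EndFor
\State play a maximizer of $c^i$ from then on
\end{algorithmic}
\end{algorithm}

With exact estimates, an equilibrium with utility vector $u$ receives the expected weight
\begin{equation}\label{eq:P}
P(u)=\E_\omega\Big[\sum_{z\in\prod_iZ^i}e(\omega,z)\prod_{i\in N}\sigma^i(z^i\mid u^i,\omega)\Big],
\end{equation}
and other profiles receive nothing. The long-run counters are proportional to the marginals of these weights.

\begin{definition}[Selection]
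A scheme \emph{selects $W$ at gap $\Delta$} if, in every $(\Delta,M)$-regular instance and for every $i$, the strategy $\pi_*^i$ is the unique maximizer of
\begin{equation}\label{eq:marginal}
\pi^i\longmapsto\sum_{\pi^{-i}:\,(\pi^i,\pi^{-i})\in\Peq}P\big(U(\pi^i,\pi^{-i})\big).
\end{equation}
The \emph{message length} $b(W,\Delta)$ is the least value of $\max_i\lceil\log_2(q^i+1)\rceil$ among such schemes with no public signal.
\end{definition}

Every scheme that we construct satisfies
\begin{equation}\label{eq:suff}
\inf_u P(u)>0,\qquad P(u)\ge M\,P(v)\ \text{ whenever }\ W(u)\ge W(v)+\Delta .
\end{equation}
This implies selection, because $\pi_*$ then outweighs all other equilibria together.

\begin{remark}\label{rem:scope}
A periodic schedule of signaling rules has the same long-run counters as a public signal whose size is the period. Agents could also hold a profile and talk for several rounds. We call a scheme \emph{interactive} if each message may depend on the earlier messages about the same profile, and $e$ depends on $\omega$ and the whole transcript. A failed test still forces $e=0$. Theorem~\ref{thm:public} bounds the total communication of such schemes.
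\end{remark}

\subsection{Envelope Signaling}\label{sec:envelope}

Independent coins add exponents, and a sum over symbols approximately takes their maximum. Suppose, then, that $\Omega$ is finite and
\begin{equation}\label{eq:envelope}
W(u)-\frac\Delta2\ \le\ F(u):=\max_{\omega,z}\Big\{H(\omega,z)+\sum_{i\in N}g^i(u^i,\omega,z^i)\Big\}\ \le\ W(u)
\end{equation}
for continuous functions $g^i\le0$ and a function $H$ with values in $[-\infty,\infty)$. Put $C=\max H$, $R=|\Omega|\prod_iq^i$, and $\beta=2\log(MR)/\Delta$. Let $\omega$ be uniform and set
\[
\sigma^i(z^i\mid u^i,\omega)=\frac{1}{q^i}\exp\big(\beta g^i(u^i,\omega,z^i)\big),\qquad
e(\omega,z)=\exp\big(\beta(H(\omega,z)-C)\big).
\]
Then $P$ is an average of $R$ terms, the largest of which is $\exp(\beta(F-C))$. If $W(u)\ge W(v)+\Delta$, then $F(u)\ge F(v)+\Delta/2$, so $P(u)/P(v)\ge \exp(\beta\Delta/2)/R=M$. Since $F$ is bounded, \emph{every envelope \eqref{eq:envelope} gives a scheme satisfying \eqref{eq:suff}}.

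\subsection{Correlated Aspirations}

The rule \eqref{eq:doel} can be read as follows: each agent draws a private aspiration level and is content if its utility reaches that level. An \emph{aspiration scheme} draws these levels jointly, for instance from a seed shared in advance. Its public signal is a vector $\theta\in[0,1]^n$. Agent $i$ is content if and only if it passes its test and $u^i\ge\theta^i$, and unanimity has weight one. Each agent sends one bit, and $P$ is the distribution function of $\theta$.

\section{Main Results}\label{sec:results}

Constants, including those in $O(\cdot)$, depend only on $W$ and $n$ in Theorems~\ref{thm:smooth}--\ref{thm:two}. In particular, they do not depend on $M$ or on the size of the game. We write $\mathbf e_i$ for the $i$th unit vector and $\one$ for the all-ones vector.

\begin{assumption}\label{ass:W}
There are constants $0<\mu\le L\le\Lambda$ such that
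\begin{itemize}
\item[(i)] $\mu h\le W(u+h\mathbf e_i)-W(u)\le Lh$ whenever $h\ge0$ and both points lie in $[0,1]^n$;
\item[(ii)] $W(u)-\frac\Lambda2\|u\|^2$ is concave.
\end{itemize}
\end{assumption}

Part (i) says that every agent matters. Part (ii) holds for all concave objectives. It also holds if $W$ is \emph{smooth}, meaning that its gradient is Lipschitz; we then take $\Lambda$ to be at least the Lipschitz constant.

The first theorem shows that nothing lies between one bit and half of the bits of a utility value.

\begin{theorem}\label{thm:smooth}
Let $n\ge3$ and let Assumption~\ref{ass:W} hold. If $W$ is separable, then $b(W,\Delta)=1$ for all $\Delta$. If $W$ is not separable, then there are an agent $i$ and a constant $c>0$ such that every scheme selecting $W$ at gap $\Delta$ has
\[
|\Omega|\,q^i\ge c\,\Delta^{-1/2}.
\]
If $W$ is smooth and not separable, then
\[
b(W,\Delta)=\tfrac12\log_2(1/\Delta)+O(1).
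\]
\end{theorem}

For symmetric $W$, the lower bound holds for every agent. The second theorem shows that dependence on ranks doubles the cost.

\begin{theorem}\label{thm:gini}
Let $n\ge3$ and let $W$ be a generalized Gini objective. If $W$ is utilitarian or max--min, then $b(W,\Delta)=1$ for all $\Delta$. Otherwise, there is $c>0$ such that every scheme selecting $W$ at gap $\Delta$ has $|\Omega|\,q^i\ge c/\Delta$ for every $i$, and
\[
b(W,\Delta)=\log_2(1/\Delta)+O(1).
\]
\end{theorem}

The third theorem describes what correlation can and cannot save.

\begin{theorem}\label{thm:public}
Let $n\ge2$.
\begin{itemize}
\item[(a)] Suppose that $W\in C^n([0,1]^n)$ satisfies Assumption~\ref{ass:W}(i). For every sufficiently large $\beta$, there is an aspiration scheme with
$P(u)=\exp(\beta(W(u)-W(\one)))$ for all $u$. It selects $W$ at every gap $\Delta\ge(\log M)/\beta$.
\item[(b)] Every Lipschitz objective is selected at gap $\Delta$ by a one-bit scheme with a finite public signal. If $W$ is smooth and satisfies Assumption~\ref{ass:W}, then $|\Omega|=O(\Delta^{-n/2})$ suffices.
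\item[(c)] Let $W$ be the objective \eqref{eq:group} with $k,m\ge2$. There is $c>0$ such that every scheme selecting $W$ at gap $\Delta$, even an interactive one, has at least $c\,\Delta^{-(k-1)(m-1)/2}$ possible pairs of a public signal and a transcript.
\end{itemize}
\end{theorem}

In part (a), the endorsed profiles follow exactly the Gibbs law of $W$ on $\Peq$, as they do in \cite{KDS26} for sums. In part (c), take $k=m=\sqrt n$. The signal and the messages must then carry $\frac12(\sqrt n-1)^2\log_2(1/\Delta)-O(1)$ bits together. The one-round scheme behind Theorem~\ref{thm:smooth} uses $\frac n2\log_2(1/\Delta)+O(1)$ bits in total. Its leading coefficient is therefore optimal in the worst case up to a factor $1+O(n^{-1/2})$, even against correlation and interaction.

For two agents we obtain the dichotomy and the order of growth, but not the sharp constant.

\begin{theorem}\label{thm:two}
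Let $n=2$ and let $W\in C^3([0,1]^2)$ satisfy Assumption~\ref{ass:W}. If $W$ is separable, then $b(W,\Delta)=1$ for all $\Delta$. Otherwise,
\[
\tfrac13\log_2(1/\Delta)-\log_2\log_2(1/\Delta)-O(1)\le b(W,\Delta)\le\tfrac12\log_2(1/\Delta)+O(1).
\]
\end{theorem}

The lower bounds grant the agents exact values. The constructions also work with estimates, under a per-phase condition of the kind used in \cite{KDS26}.

\begin{corollary}\label{cor}
Let $W$ be $L$-Lipschitz in the $\ell_1$ norm and let the instance be $(\Delta,M)$-regular. Run Algorithm~\ref{alg} with a scheme satisfying \eqref{eq:suff} for the parameters $(\Delta/2,4M)$, and put $p=\inf P/|\Pi|$. Suppose that in each phase, given the past and the explored profile, with probability at least $1-p/8$ all tests are correct and all utility estimates, clipped to $[0,1]$, have error at most $\Delta/(4nL)$. Then the agents commit to $\pi_*$ with probability at least $1-\exp(-\kappa p/10)$.
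\end{corollary}

With $\kappa=\lceil10p^{-1}\log T\rceil$, the expected number of stages up to $T$ at which $\pi_*$ is not played is thus at most $K\kappa+1$. The welfare regret is then logarithmic in $T$. If the estimates come from perturbed play, then $U$ and $\pi_*$ refer to the effective game of \cite{KDS26}. As in that work, the constant $1/p$ can be very large, and we do not optimize it.

\section{Proofs of Theorems \ref{thm:smooth}--\ref{thm:two}}\label{sec:proofs}

The sharp lower bounds share one plan. Selection forces $P$ to double whenever welfare rises by $\Delta$. Short messages force $P$ to be a sum of few products. We then find many utility vectors such that exchanging coordinates between any two of them lowers the welfare of both, and show that each needs essentially its own product. The first step is proved in Appendix~\ref{app:double}.

\begin{lemma}\label{lem:double}
If a scheme, interactive or not, selects $W$ at gap $\Delta$, then $P>0$ on $(0,1]^n$. Moreover, for $u,v\in(0,1]^n$ and integers $k\ge1$,
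\begin{equation}\label{eq:double}
W(u)\ge W(v)+k\Delta\quad\Longrightarrow\quad P(u)\ge2^kP(v).
\end{equation}
\end{lemma}

Given a decomposition $P=\sum_{l=1}^RP_l$, call $I\subset N$ a \emph{cut} if every $P_l$ is the product of a nonnegative function of $u^I$ and a nonnegative function of $u^{-I}$. We may assume that $\Omega$ is finite in the lower bounds. We use two decompositions.
\begin{itemize}
\item[(D1)] Grouping \eqref{eq:P} by $(\omega,z^i)$ gives $R=|\Omega|q^i$ terms, and $\{i\}$ is a cut.
\item[(D2)] Grouping by $\omega$ and the whole transcript makes every $I$ a cut. This holds also for interactive schemes, since the probability of a transcript is a product of conditional probabilities, each involving only its sender's utility.
\end{itemize}

\begin{proposition}\label{prop}
Consider a scheme selecting $W$ at gap $\Delta$ and a decomposition of $P$ into $R$ nonnegative terms. Let $\Gamma\subset\mathbb Z^d$ be finite and let $u_\alpha\in(0,1]^n$ for $\alpha\in\Gamma$. Suppose that for any distinct $\alpha,\alpha'\in\Gamma$ there is a cut $I$ with
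\begin{equation}\label{eq:exchange}
\begin{aligned}
W(u_\alpha^I,u_{\alpha'}^{-I})&\le W(u_\alpha)-\Delta\|\alpha-\alpha'\|_1,\\
W(u_{\alpha'}^I,u_{\alpha}^{-I})&\le W(u_{\alpha'})-\Delta\|\alpha-\alpha'\|_1 .
\end{aligned}
\end{equation}
Then $R\ge3^{-d}|\Gamma|$.
\end{proposition}

\begin{proof}
Define the unit vectors $\psi_\alpha=\big(\sqrt{P_l(u_\alpha)/P(u_\alpha)}\big)_{l=1}^R$. Fix $\alpha\ne\alpha'$, and let $v,v'$ be the two exchanged vectors in \eqref{eq:exchange}. Since $I$ is a cut, $P_l(u_\alpha)P_l(u_{\alpha'})=P_l(v)P_l(v')$ for every $l$. The Cauchy--Schwarz inequality and \eqref{eq:double} give
\[
0\le\langle\psi_\alpha,\psi_{\alpha'}\rangle
=\frac{\sum_l\sqrt{P_l(v)P_l(v')}}{\sqrt{P(u_\alpha)P(u_{\alpha'})}}
\le\sqrt{\frac{P(v)P(v')}{P(u_\alpha)P(u_{\alpha'})}}
\le2^{-\|\alpha-\alpha'\|_1}.
\]
Each row of the Gram matrix therefore sums to at most $(\sum_{k\in\mathbb Z}2^{-|k|})^d=3^d$, which also bounds its eigenvalues. Its trace is $|\Gamma|$ and its rank is at most $R$, so $|\Gamma|\le3^dR$.
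\end{proof}

\subsection{Final Step for Theorem \ref{thm:smooth}}\label{sec:final1}

Suppose first that $W$ has the form \eqref{eq:sep}. By uniform continuity of $\varphi$, there is $\delta>0$ such that $W(u)\ge W(v)+\Delta$ implies $\sum_ig^i(u^i)\ge\sum_ig^i(v^i)+\delta$. The rule \eqref{eq:doel} with $\beta=(\log M)/\delta$ then satisfies \eqref{eq:suff}. This is the argument of \cite{KDS26}.

For non-separable objectives we use the following lemma, proved in Appendix~\ref{app:curve}.

\begin{lemma}\label{lem:curve}
Let $n\ge3$, let Assumption~\ref{ass:W} hold, and let $W$ be non-separable. There are an agent $i$, a number $t_*>0$, and points $u(t)\in(0,1)^n$ such that
\[
W\big(u^i(t),u^{-i}(t')\big)\le W(u(t))-(t-t')^2\qquad\text{for all }t,t'\in[0,t_*].
\]
\end{lemma}

Take $u_\alpha=u(\alpha\sqrt\Delta)$ for the integers $0\le\alpha\le t_*/\sqrt\Delta$. Since $(\alpha-\alpha')^2\ge|\alpha-\alpha'|$, condition \eqref{eq:exchange} holds with $I=\{i\}$. Proposition~\ref{prop} and (D1) give $|\Omega|q^i\ge t_*/(3\sqrt\Delta)$.

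The matching scheme comes from the next lemma, proved in Appendix~\ref{app:quad}.

\begin{lemma}\label{lem:quad}
Let $W$ be smooth and satisfy Assumption~\ref{ass:W}. There are a set $Z\subset\mathbb R$ with $|Z|\le1+3\sqrt{\Lambda n/\Delta}$ and a function $H:Z^n\to\mathbb R$ such that
\[
W(u)-\frac\Delta2\le\max_{z\in Z^n}\Big\{H(z)-\Lambda\sum_i(u^i-z^i)^2\Big\}\le W(u)\qquad\text{for all }u\in[0,1]^n.
\]
\end{lemma}

This is an envelope \eqref{eq:envelope} with no public signal and $q^i=O(\Delta^{-1/2})$. Theorem~\ref{thm:smooth} follows.

\subsection{Final Step for Theorem \ref{thm:gini}}

The utilitarian objective is separable. For max--min, put $\lambda=2(\log n)/\Delta$ and
$W_\lambda(u)=-\lambda^{-1}\log\sum_i\exp(-\lambda u^i)$.
This objective is separable, and $\min_iu^i-\Delta/2\le W_\lambda(u)\le\min_iu^i$. Its one-bit scheme for gap $\Delta/2$ thus satisfies \eqref{eq:suff} for max--min at gap $\Delta$.

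Next, let $W$ be any objective that is $L$-Lipschitz in the $\ell_1$ norm. Put $h=\Delta/(4nL)$ and $Z=h\mathbb Z\cap[0,1]$. For all $z\in Z^n$,
\begin{equation}\label{eq:lip}
W(u)-2L\|u-z\|_1\le W(z)-L\sum_i|u^i-z^i|\le W(u).
\end{equation}
Maximizing over $z$ gives an envelope with $q^i=O(1/\Delta)$. This proves the upper bound.

For the lower bound, suppose that $W$ is neither utilitarian nor max--min. Then there are indices $k$ and $l\notin\{k,k+1\}$ with $w_k>w_{k+1}$ and $w_l>0$. Indeed, if the weights drop at some $k\ge2$, take $l=1$. If not, then $w_1>w_2=\dots=w_n>0$, and we take $k=1$ and $l=3$.

Choose $\bar u\in(0,1)^n$ with strictly increasing coordinates, except that $\bar u^k=\bar u^{k+1}$. Put $a=(w_k+w_{k+1})/2$ and $\delta=(w_k-w_{k+1})/2>0$. For small $v$,
\[
W(\bar u+v)=W(\bar u)+\sum_{j\ne k,k+1}w_jv^j+a(v^k+v^{k+1})-\delta|v^k-v^{k+1}| .
\]
Let $u(t)=\bar u+t\big(\mathbf e_k+\mathbf e_{k+1}-(a/w_l)\mathbf e_l\big)$. For $t,t'$ in a fixed small interval $[0,t_*]$, we obtain
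\[
W\big(u^k(t),u^{-k}(t')\big)=W(\bar u)+at-\delta|t-t'|=W(u(t))-\delta|t-t'|.
\]
Proposition~\ref{prop}, applied with (D1) to the points $u(\alpha\Delta/\delta)$, gives $|\Omega|q^k\ge\delta t_*/(3\Delta)$. Since $W$ is symmetric, the same holds for every agent. This proves Theorem~\ref{thm:gini}.

\subsection{Final Step for Theorem \ref{thm:public}}

\emph{Part (a).} Let $Q=\exp(\beta(W-W(\one)))$, and let $\partial_I$ differentiate once in each coordinate of $I\subseteq N$. For nonempty $I$, the chain rule gives a sum over the partitions $\mathcal B$ of $I$:
\[
\partial_IQ=Q\sum_{\mathcal B}\beta^{|\mathcal B|}\prod_{B\in\mathcal B}\partial_BW .
\]
The partition into singletons contributes at least $(\beta\mu)^{|I|}$ to the sum. The others contribute $O(\beta^{|I|-1})$, uniformly in $u$. Hence $\partial_IQ\ge0$ for all $I$ once $\beta$ is large. The fundamental theorem of calculus, applied in each coordinate, yields
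\[
Q(u)=Q(0)+\sum_{\varnothing\ne I\subseteq N}\ \int_{\prod_{i\in I}[0,u^i]}\partial_IQ(v^I,0^{-I})\,dv^I .
\]
So $Q(u)$ is the mass of $\prod_i[0,u^i]$ under a nonnegative measure of total mass $Q(\one)=1$. Draw $\theta$ from this measure. Then $P=Q$, and \eqref{eq:suff} holds when $\beta\Delta\ge\log M$.

\emph{Part (b).} Use the envelope from \eqref{eq:lip}, or from Lemma~\ref{lem:quad} in the smooth case, and let the vector $z\in Z^n$ be the public signal. Each agent then has a single content symbol, and $|\Omega|=|Z|^n$.

\emph{Part (c).} Write utility vectors as $k\times m$ matrices whose rows are the groups. Put
\[
d=(k-1)(m-1),\qquad h=(1+m)\sqrt{2n\Delta},\qquad \Gamma=\{0,1,\dots,\lfloor1/(4nh)\rfloor\}^d .
\]
Each $\alpha\in\Gamma$ is the upper left $(k-1)\times(m-1)$ block of a unique matrix $A_\alpha$ with zero row and column sums. Let $u_\alpha=\frac12\one+hA_\alpha$. Its entries lie in $[\frac14,\frac34]$, and all its group totals are $m/2$. In particular, all $u_\alpha$ have the same welfare.

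For $\alpha\ne\alpha'$, let $D=A_\alpha-A_{\alpha'}$, and let $I$ be a column $j$ that contains an entry of $D$ of largest absolute value. The two exchanged vectors have group totals $m/2+hD_{aj}$ and $m/2-hD_{aj}$, respectively. Expand \eqref{eq:group} around the totals $m/2$. The linear terms cancel because $\sum_aD_{aj}=0$. The second derivative of $\log(1+t)$ is at most $-(1+m)^{-2}$ on $[0,m]$. Both exchanges therefore lower welfare by at least
\[
\frac{h^2}{2(1+m)^2}\sum_aD_{aj}^2\ge n\Delta\|\alpha-\alpha'\|_\infty^2\ge\Delta\|\alpha-\alpha'\|_1 .
\]
Proposition~\ref{prop} and (D2) give $R\ge(12nh)^{-d}=c\,\Delta^{-d/2}$. This proves Theorem~\ref{thm:public}.

\subsection{Final Step for Theorem \ref{thm:two}}

The two constructions in Section~\ref{sec:final1} did not use $n\ge3$, so only the lower bound remains. With two agents, monotonicity rules out \eqref{eq:exchange}, and we count rectangles instead. For an open box $B\subset(0,1)^2$, let $\mathcal D$ be the set of $\rho=(x,x',y,y')$ with $x<x'$, $y<y'$, and $(x,y),(x',y')\in B$. Define
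\[
\Phi(\rho)=\big(W(x,y),\ W(x',y'),\ -W(x',y),\ -W(x,y')\big).
\]
Appendix~\ref{app:web} proves the following.

\begin{lemma}\label{lem:web}
If $W$ is as in Theorem~\ref{thm:two} and is not separable, then $B$ can be chosen so that $\Phi$ is injective on $\mathcal D$ and $|\det D\Phi(\rho)|\ge c(x'-x)(y'-y)$ there, for some $c>0$.
\end{lemma}

Use (D1) for either agent, and color each point of $B$ by the first index $l\le R$ that maximizes $P_l$. Let $\mathcal M\subset\mathcal D$ consist of the rectangles whose four corners have the same color. We bound its volume from both sides.

A set of relative area $a$ in $B$ contains all four corners of a uniformly random rectangle with probability at least $a^4$, by two applications of the Cauchy--Schwarz inequality. The relative areas of the $R$ colors sum to one. Hence
\begin{equation}\label{eq:volLow}
\operatorname{vol}(\mathcal M)\ge c_1R^{-3}.
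\end{equation}

On color $l$ we have $P_l\le P\le RP_l$, and $P_l$ is a product. Therefore
\[
\chi(\rho):=\frac{P(x,y)P(x',y')}{P(x',y)P(x,y')}\in[R^{-2},R^2]\qquad\text{for }\rho\in\mathcal M .
\]
Let $k=\lfloor\log_2R\rfloor+1$. If $\rho_0,\rho_1\in\mathcal M$ and $\Phi(\rho_1)=\Phi(\rho_0)+t\one$ with $t\ge k\Delta$, then \eqref{eq:double} at the four corners gives $\chi(\rho_1)\ge2^{4k}\chi(\rho_0)>R^4\chi(\rho_0)$. This is impossible. So on each line parallel to $\one$, the first coordinates of the points of $\Phi(\mathcal M)$ lie in an interval of length $k\Delta$.

Let $\mathcal M_{\delta,\delta'}$ be the part of $\mathcal M$ with $x'-x\in(\delta/2,\delta]$ and $y'-y\in(\delta'/2,\delta']$. On its image, use the linear coordinates
\[
\Phi_1,\qquad \Phi_1-\Phi_3,\qquad \Phi_2-\Phi_1+\Phi_4-\Phi_3,\qquad \Phi_2-\Phi_1+\Phi_3-\Phi_4 .
\]
The last three are constant along $\one$. They lie in a fixed bounded interval, in $[0,2L\delta]$, and in $[0,2L\delta']$, respectively. By Fubini's theorem, the image has volume $O(k\Delta\delta\delta')$. Lemma~\ref{lem:web} and a change of variables then give $\operatorname{vol}(\mathcal M_{\delta,\delta'})=O(k\Delta)$.

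For a small constant $c_2$, the rectangles with a side shorter than $c_2R^{-3}$ account for at most half of the bound in \eqref{eq:volLow}. The others fall into $O(k^2)$ dyadic classes. Thus $R^{-3}=O(k^3\Delta)$, that is, $Rk\ge c_3\Delta^{-1/3}$. Either $R\ge1/\Delta$ or $k\le2\log_2(1/\Delta)$. In both cases $R\ge c_4\Delta^{-1/3}/\log_2(1/\Delta)$, which proves Theorem~\ref{thm:two}.

\section{Illustrative Examples}\label{sec:examples}

Table~\ref{tab} lists the message lengths of some standard objectives.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
Objective & $b(W,\Delta)$\\
\hline
Sums and products of increasing positive transforms & $1$\\
Max--min & $1$\\
Mean--variance & $\frac12\log_2(1/\Delta)+O(1)$\\
Proportional fairness between groups, $k,m\ge2$ & $\frac12\log_2(1/\Delta)+O(1)$\\
Gini welfare, $w_k=(2(n-k)+1)/n^2$ & $\log_2(1/\Delta)+O(1)$\\
Average of the $k$ lowest utilities, $1<k<n$ & $\log_2(1/\Delta)+O(1)$\\
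\hline
\end{tabular}
\caption{Bits per agent and phase for $n\ge3$ with no public signal. With a public signal, every entry becomes one.}\label{tab}
\end{table}

Consider the mean--variance objective
\[
W(u)=\bar u-\frac\lambda n\sum_i(u^i-\bar u)^2,\qquad \bar u=\frac1n\sum_iu^i,\qquad 0<\lambda<\frac12 .
\]
Its partial derivatives $(1-2\lambda(u^i-\bar u))/n$ are positive. When $u^2\ne u^3$, the ratio $\partial_2W/\partial_3W$ changes with $u^1$, so $W$ is not separable. By Theorem~\ref{thm:smooth}, no one-bit rule without a public signal selects it at small gaps.

A single public reference level is enough to repair this. For any $\omega\in[0,1]$,
\[
\frac1n\sum_i\big(u^i-\lambda(u^i-\omega)^2\big)=W(u)-\lambda(\omega-\bar u)^2 .
\]
Let $\omega$ be uniform on the midpoints of $\lceil\sqrt{\lambda/(2\Delta)}\rceil$ equal subintervals of $[0,1]$. This gives an envelope in which each agent applies \eqref{eq:doel} to its utility less a penalty for its distance from $\omega$. For $\lambda=0.4$ and $\Delta=0.01$, five reference levels suffice for any number of agents. The bound on $|\Omega|q^i$ in Theorem~\ref{thm:smooth} is thus attained, up to a constant, both with $|\Omega|=1$ and with $q^i=1$.

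Finally, Assumption~\ref{ass:W}(ii) cannot be dropped. For $n=3$, take $W(u)=\sum_iu^i+\max\{u^1,u^2\}$. The pairs $(u^2,u^3)=(1,0)$ and $(0,1)$ are tied when $u^1=1$ but not when $u^1=0$, so $W$ is not separable. Yet $W$ is the maximum of two sums. Let each agent's symbol name one of them, and set $H=-\infty$ when the names disagree. This envelope has $q^i=2$ at every gap.

\section{Conclusion}\label{sec:conclusion}

We determined how the message length of DOEL depends on the welfare objective. For three or more agents, smooth objectives with positive marginals cost either one bit or half of the bits of a utility value. Generalized Gini objectives cost either one bit or all of them. Correlated randomization restores single-bit feedback, and for sufficiently smooth objectives it preserves the exact Gibbs law.

The leading constant for two agents remains open between $1/3$ and $1/2$. We also do not know the smallest public signal for a given smooth objective, although Section~\ref{sec:examples} and Theorem~\ref{thm:public}(c) show that its exponent ranges from $1/2$ to nearly $n/2$. Our lower bounds do not cover dynamics whose exploration or signaling adapts to feedback about earlier profiles.

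\appendix

\section{Proof of Lemma \ref{lem:double}}\label{app:double}

We use games with one state and discount factor zero. Fix $u\in(0,1]^n$. Let agent 1 choose between two actions with utility vectors $u$ and $0$, let every other agent have one action, and let $\epsilon^1<u^1$. Only the first profile is an equilibrium, so selection requires $P(u)>0$.

Now let $u,v\in(0,1]^n$ satisfy $W(u)\ge W(v)+\Delta$. Give agent 1 the actions $\{1,2,3\}$ and the others the actions $\{1,2\}$. Agent $j\ge2$ receives $u^j$ if $a^1=a^j=1$, receives $v^j$ if $a^1\ge2$ and $a^j=2$, and receives zero otherwise. Agent 1 receives $u^1$ if $a^1=a^2=1$, receives $v^1$ if $a^1\ge2$ and $a^2=2$, and receives zero otherwise. Take any tolerances $\epsilon^j<\min\{u^j,v^j\}$.

Agent $j\ge2$ passes its test exactly when $a^j=\min\{a^1,2\}$, and then agent 1 passes too. So there are three equilibria, with utility vectors $u,v,v$, and the instance is $(\Delta,M)$-regular. The two values of \eqref{eq:marginal} for agent 2 are $P(u)$ and $2P(v)$. This proves \eqref{eq:double} for $k=1$. For larger $k$, continuity gives points on the segment from $v$ to $u$ with welfare $W(v)+j\Delta$, $1\le j<k$. Apply the case $k=1$ repeatedly. \qed

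\section{Proof of Lemma \ref{lem:curve}}\label{app:curve}

\emph{Step 1: a preference reversal.} We use Debreu's theorem \cite[Theorem 3]{De60} in the following form. Consider a continuous, complete, transitive order on a product of at least three intervals, in which every coordinate matters. Suppose that for every set of coordinates, the induced order on that set does not depend on the values at which the other coordinates are fixed. Then the order is represented by a sum of continuous functions of single coordinates.

For the order defined by $W$, such a representation would give \eqref{eq:sep}. Indeed, the summands would be strictly increasing by Assumption~\ref{ass:W}(i), and $\varphi$ would be an increasing bijection between intervals, hence continuous. So the independence condition fails. Since the fixed coordinates can be changed one at a time, it fails for a single fixed coordinate $i$. Writing that coordinate first, we get $x,x'\in[0,1]$ and $y_0,y_1\in[0,1]^{n-1}$ with
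\[
W(x,y_0)\ge W(x,y_1),\qquad W(x',y_0)<W(x',y_1).
\]
The second inequality shows that $y_0\ne\one$. Raising a coordinate of $y_0$ slightly makes both inequalities strict, and we may then move all the points into the interior. Finally, moving $x$ toward $x'$ turns the first inequality into an equality, $W(x,y_0)=W(x,y_1)=:w$.

\emph{Step 2: an infinitesimal reversal.} Let $\varsigma$ be the logistic function, applied coordinatewise. Write $y_j=\varsigma(\eta_j)$ and $\eta_t=(1-t)\eta_0+t\eta_1$. Since $W(x,0)<w<W(x,\one)$, for each $t\in[0,1]$ there is a unique $\tau(t)$ such that $y_t:=\varsigma(\eta_t+\tau(t)\one)$ satisfies $W(x,y_t)=w$. No point of this path strictly dominates another, so $|\tau(t)-\tau(t')|\le|t-t'|\,\|\eta_1-\eta_0\|_\infty$. Thus $y_t$ is a Lipschitz path from $y_0$ to $y_1$ in the open cube.

The Lipschitz function $t\mapsto W(x',y_t)$ is larger at $1$ than at $0$. It therefore has a positive derivative $a$ at some point where the path is also differentiable. Let $\bar y$ and $d$ be the position and velocity of the path there. Since $W$ is Lipschitz, as $t\to0$,
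\begin{equation}\label{eq:first}
W(x,\bar y+td)=W(x,\bar y)+o(t),\qquad W(x',\bar y+td)=W(x',\bar y)+at+o(t).
\end{equation}

\emph{Step 3: bending the direction.} Put
\[
A=\frac1\mu\Big(1+\frac\Lambda2(\|d\|+1)^2\Big),\qquad \zeta(t)=\bar y+td-At^2\one,\qquad G(s,t)=W(s,\zeta(t)).
\]
Choose $t_1>0$ so that $2At_1\sqrt n\le1$ and $\zeta(t)$ stays in the open cube for $|t|\le t_1$. If $t\pm\delta\in[-t_1,t_1]$, then
\[
\zeta(t)=\frac{\zeta(t+\delta)+\zeta(t-\delta)}2+A\delta^2\one,\qquad
\Big\|\frac{\zeta(t+\delta)-\zeta(t-\delta)}2\Big\|\le(\|d\|+1)|\delta| .
\]
The two parts of Assumption~\ref{ass:W} give, for every $s\in[0,1]$,
\[
G(s,t)-\frac{G(s,t+\delta)+G(s,t-\delta)}2\ge\mu A\delta^2-\frac\Lambda2(\|d\|+1)^2\delta^2=\delta^2 .
\]
So the continuous function $t\mapsto G(s,t)+t^2$ is concave. It follows that $G(s,\cdot)$ has a unique maximizer $\hat t(s)$ on $[-t_1,t_1]$, and that
\begin{equation}\label{eq:strong}
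G(s,t')\le G(s,\hat t(s))-(t'-\hat t(s))^2\qquad\text{for }|t'|\le t_1 .
\end{equation}
Uniqueness and compactness make $\hat t$ continuous. By \eqref{eq:first}, the derivatives of $G(x,\cdot)$ and $G(x',\cdot)$ at zero are $0$ and $a$. Hence $\hat t(x)=0$ and $t_*:=\hat t(x')>0$. For each $t\in[0,t_*]$, the intermediate value theorem gives $s(t)$ between $x$ and $x'$ with $\hat t(s(t))=t$. Set $u(t)=(s(t),\zeta(t))$. Then \eqref{eq:strong} is the required inequality. \qed

\section{Proof of Lemma \ref{lem:quad}}\label{app:quad}

Let $h=\sqrt{\Delta/(4\Lambda n)}$ and $Z=h\mathbb Z\cap[0,3/2]$, which has the stated size. Define
\[
H(z)=\min_{v\in[0,1]^n}\big\{W(v)+\Lambda\|v-z\|^2\big\}.
\]
Taking $v=u$ gives $H(z)-\Lambda\|u-z\|^2\le W(u)$ for every $z$.

For the other inequality, note that $u+\nabla W(u)/(2\Lambda)\in[0,3/2]^n$, because $0\le\partial_iW\le\Lambda$. Round this point down to $z\in Z^n$, and write $z=u+\nabla W(u)/(2\Lambda)+\xi$ with $\|\xi\|^2\le nh^2$. Smoothness gives $W(v)\ge W(u)+\langle\nabla W(u),v-u\rangle-\frac\Lambda2\|v-u\|^2$. Expanding $\|v-z\|^2$ around $u$, we obtain
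\begin{align*}
W(v)+\Lambda\|v-z\|^2-\Lambda\|u-z\|^2
&\ge W(u)+\frac\Lambda2\|v-u\|^2-2\Lambda\langle v-u,\xi\rangle\\
&\ge W(u)-2\Lambda\|\xi\|^2\ \ge\ W(u)-\frac\Delta2 .
\end{align*}
Minimizing over $v$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:web}}\label{app:web}

Let $\nu=\partial_1W/\partial_2W$, a positive $C^2$ function. Suppose that $\partial_1\partial_2\log\nu$ vanishes identically. Then $\nu(x,y)=(g^1)'(x)/(g^2)'(y)$ for functions $g^1,g^2$ with positive derivatives. In the coordinates $(g^1(x),g^2(y))$, the two partial derivatives of $W$ are equal, so $W$ is separable. Since it is not, there is an open box $B$ on which $\partial_1\partial_2\log\nu$ has one sign and is bounded away from zero.

Dividing each row of $D\Phi$ by the value of $\partial_2W$ at the corresponding corner and expanding the determinant gives
\[
|\det D\Phi(\rho)|\ge\mu^4\,\big|\nu(x,y)\nu(x',y')-\nu(x',y)\nu(x,y')\big| .
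\]
The logarithms of the two products differ by the integral of $\partial_1\partial_2\log\nu$ over $[x,x']\times[y,y']$. Both products are at least $(\mu/L)^2$. This proves the determinant bound.

For injectivity, suppose that $\Phi(\rho_0)=\Phi(\rho_1)$ with $\rho_0\ne\rho_1$. By strict monotonicity, $x$ and the values $\Phi_1,\Phi_3,\Phi_4$ determine $y$, $x'$, and $y'$ in turn. So we may assume that $x_0<x_1$. For each $x\in[x_0,x_1]$, the intermediate value theorem gives $y(x),x'(x),y'(x)$, each between its values at $\rho_0$ and $\rho_1$, that keep $\Phi_1,\Phi_3,\Phi_4$ fixed. We have $x<x'(x)$ and $y(x)<y'(x)$ because $-\Phi_3$ and $-\Phi_4$ exceed $\Phi_1$. This defines a curve in $\mathcal D$, which is $C^1$ by the implicit function theorem. By Rolle's theorem, the derivative of $\Phi_2$ along the curve vanishes somewhere. There $D\Phi$ annihilates a nonzero vector, contradicting the determinant bound. \qed

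\section{Proof of Corollary \ref{cor}}

Let $X_k=e(\omega_k,z_k)$ if $\pi_k=\pi_*$, and $X_k=-e(\omega_k,z_k)$ otherwise. If $\sum_kX_k>0$, then every agent's counter is uniquely maximized at $\pi_*^i$.

Let $p_*\ge p$ be the infimum of $P(u)/|\Pi|$ over those $u\in[0,1]^n$ with $\|u-U(\pi_*)\|_\infty\le\Delta/(4nL)$. Accurate estimates change welfare by at most $\Delta/4$, so they leave a gap of at least $\Delta/2$. An accurate estimate $v$ for any other equilibrium therefore has $P(v)/|\Pi|\le p_*/(4M)$. Given the past, the positive and negative parts of $X_k$ satisfy
\[
\E[X_k^+]\ge\tfrac78p_*,\qquad \E[X_k^-]\le\tfrac14p_*+\tfrac18p\le\tfrac38p_* .
\]
By convexity, $(2/3)^X\le1-\frac13X^++\frac12X^-$ for $|X|\le1$. The conditional mean of $(2/3)^{X_k}$ is thus at most $1-\frac5{48}p_*\le\exp(-p/10)$. Iterating over the phases and applying Markov's inequality gives $\Pr(\sum_kX_k\le0)\le\exp(-\kappa p/10)$. \qed

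\end{document}
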